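\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\dref#1{(\ref{#1})}
\def\NN{{\cal N}} \def\SS{{\cal S}} \def\TT{{\cal T}}
\def\XX{{\cal X}} \def\YY{{\cal Y}} \def\GG{{\cal G}}
\def\bX{{\bf X}} \def\bY{{\bf Y}} \def\bQ{{\bf Q}} \def\bx{{\bf x}}
\def\Pout{P_{\rm out}}

\begin{document}
\title{A Strong Converse for Compress-and-Forward with Oblivious Relays, Digital Links and Conditionally Independent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint-decoding version of compress-and-forward in (Xie, 2009) lets a relay work without knowing the channel from the source to the destination. It is shown to be exactly optimal for this purpose when the relays are oblivious of the source's i.i.d.\ random codebook and reach the destination over digital links, and the observations are finite-valued and conditionally independent. The result covers any number of relays and finite-state slow fading in which each relay knows its own links. At all but finitely many rates, the least asymptotic error probability over all relay maps and decoders equals the optimized outage probability of that scheme. Without fading, this is a strong converse. The argument also gives strong converses under logarithmic loss for the finite-alphabet CEO problem with any number of conditionally independent observers, and for two-encoder source coding of an arbitrary finite source. It uses the density Hales--Jewett theorem and gives no useful speed of convergence.
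\end{abstract}

\section{Introduction}

A relay \cite{van71} that cannot decode the source may still describe what it hears. In the compress-and-forward scheme of \cite{covelg79}, the observation $Y_1$ is quantized into $\hat Y_1$, and the destination recovers first $\hat Y_1$ and then the message. Over a relay link of rate $R_1$, the two steps require
\begin{equation}
\label{succ}
I(Y_1;\hat Y_1|Y)<R_1 \qquad\mbox{and}\qquad R<I(X;\hat Y_1,Y).
\end{equation}
Xie \cite{xie09} dropped the first step and obtained the single condition
\begin{equation}
\label{joint}
R<I(X;\hat Y_1,Y)-\max\{0,I(Y_1;\hat Y_1|Y)-R_1\},
\end{equation}
together with an extension to multiple relays. He asked whether \dref{joint} is ever strictly better, and noted that it frees the relay from having to know the channel from $X$ to $Y$.

For a known channel, the two conditions give the same optimized rate, with one relay \cite{emz06} or with many \cite{wuxie13}. Leaving the compression undecoded does help when there are several destinations \cite{lkec11}, and it has been used for uncertain channels in \cite{adt11,behpia}. The question studied here is whether anything better can be done by relays that do not know the direct link.

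We use the oblivious model of \cite{sssk08,ses11}, in which a relay may apply any map to its observation but does not know the source's codebook. For a known channel with conditionally independent observations, the capacity of this model was found in \cite{azcs19}, using the solution of the CEO problem under logarithmic loss in \cite{couwei14}. Both converses are weak. They do not exclude relay maps that beat every single-letter compression with probability, say, one half. Under slow fading, such maps would count toward the average probability of success, so a weak converse does not determine the optimum.

We show that no such maps exist. For finite alphabets and conditionally independent observations, the information densities of arbitrary relay maps are, with probability tending to one, no better than those of some single-letter compression (Theorem \ref{th3}). For oblivious relays with digital links and finitely many fading states, it follows that \dref{joint} and its multiple-relay form attain the least possible error probability, while \dref{succ} need not. Strong converses for the discrete problems solved in \cite{azcs19} and \cite{couwei14} follow as well.

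With a single compressing terminal, strong converses are available from the blowing-up lemma \cite{agk76} or from a change of measure \cite{tyawat20}; see \cite{wujou25} for error exponents with one oblivious relay. With several terminals, the weak converse of \cite{couwei14} takes all the other input letters as its time-sharing variable. It needs this variable to be independent of the current letter, and the relays to be independent given the input. Conditioning on correct decoding can destroy both properties. For instance, the event that a uniform binary input has even parity has probability one half, and on it each letter is determined by the others. We are not aware of an earlier strong converse for these problems with general finite sources.

Three of our tools are borrowed. The first is the removal of pairwise dependence by revealing a few coordinates \cite{mon08,ragtan12}. The second is the use of a combinatorial line \cite{furkat91} to turn a block strategy into a single-letter one, which is due to Verbitsky \cite{ver96} in the setting of repeated games. The third is the overwriting of a few random coordinates to pass between measures, as in \cite{poly12}.

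\section{The Single Relay Case}

All alphabets are finite, and logarithms are to base 2. A state $\omega$ is drawn once from a finite set with probabilities $P(\omega)$. It is known to the destination, but not to the source or the relay. Given $\omega$, the channel is memoryless with law
$$
p(y_1|x)\,p_\omega(y|x).
$$
The relay has a noiseless link of rate $R_1$ to the destination.

An {\it oblivious scheme} of rate $R$ starts from a distribution $p(q)p(x|q)$, which stays fixed as the block length $n$ grows. An i.i.d.\ time-sharing sequence $\bQ$ is known to all nodes. The $\lceil 2^{nR}\rceil$ codewords are drawn independently from $\prod_t p(x(t)|Q(t))$, and are known only to the source and the destination. The relay sends
$$
W_1=f_1(\bY_1,\bQ),
$$
where $f_1$ is any function with at most $2^{nR_1}$ values. The decoder is arbitrary. The error probability is averaged over the state, a uniform message, $\bQ$, the codebook and the channel. Let $P_e^*(R)$ be the infimum, over oblivious schemes, of its lower limit as $n\to\infty$.

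For $\pi=p(q)p(x|q)p(\hat y_1|y_1,q)$, let $R_\omega(\pi)$ be the right side of \dref{joint} in state $\omega$, with every term conditioned on $Q$. Define
\begin{equation}
\label{pout}
\Pout(R)=\min_\pi P\{\omega: R_\omega(\pi)<R\}.
\end{equation}
This function is nondecreasing and takes finitely many values, so it has finitely many jumps.

\begin{theorem}
\label{th1}
For the single-relay channel above, $P_e^*(R)=\Pout(R)$ at every $R>0$ that is not a jump of $\Pout$.
\end{theorem}

Successive decoding does not always reach this optimum. Let $X=(A,B)$ with $A\in\{0,1\}^2$ and $B\in\{0,1\}$, and let $Y_1=A$ and $R_1=1$. There are two equally likely states. In the first, $Y=A$ with probability $1/2$. In the second, $Y=X$ with probability $1/3$. Otherwise $Y$ is an erasure. With $X$ uniform and $\hat Y_1=A$, the rates \dref{joint} are $2$ and $\frac73-\frac13=2$. Hence $P_e^*(R)=0$ for $R<2$.

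Now take any $\pi$. In the second state, the first condition of \dref{succ} forces $I(A;\hat Y_1|Q)\le 3/2$. In the first state, the second condition then gives
$$
R<\tfrac12H(A|Q)+\tfrac12I(A;\hat Y_1|Q)\le \tfrac74 .
$$
The direct link alone carries at most one bit. So for $7/4<R<2$, the outage probability under \dref{succ} is at least $1/2$.

\section{Extension to Multiple Relays}

Let $\NN=\{1,\ldots,N\}$ be the set of relays. Relay $i$ knows a function $\omega_i$ of the state, which determines its incoming channel and the rate $R_i(\omega_i)$ of its link. The channel law is
\begin{equation}
\label{channel}
p_\omega(y|x)\prod_{i\in\NN}p_{\omega_i}(y_i|x).
\end{equation}
In an oblivious scheme, relay $i$ sends $W_i=f_i(\bY_i,\bQ,\omega_i)$, which takes at most $2^{nR_i(\omega_i)}$ values. The other definitions are unchanged. For
$$
\pi=p(q)p(x|q)\prod_{i\in\NN}p(\hat y_i|y_i,\omega_i,q),
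$$
define $\Pout$ by \dref{pout} with
\begin{equation}
\label{rate}
R_\omega(\pi)=\min_{\SS\subseteq\NN}\Big\{I(X;\hat Y_{\SS^c},Y|Q)+\sum_{i\in\SS}\big[R_i(\omega_i)-I(Y_i;\hat Y_i|X,Q)\big]\Big\}.
\end{equation}
By the chain rule, this is the multiple-relay rate of \cite{xie09} for digital links and the channel \dref{channel}.

\begin{theorem}
\label{th2}
For the channel \dref{channel} with digital links, every $R>0$ and every $\delta>0$,
$$
\Pout(R-\delta)\le P_e^*(R)\le \Pout(R+\delta).
$$
In particular, $P_e^*(R)=\Pout(R)$ at all but finitely many rates.
\end{theorem}

Theorem \ref{th1} is the case $N=1$. The case of a single state is a strong converse.

\begin{corollary}
\label{cor}
Suppose that the channel \dref{channel} has only one state, and let $C=\sup_\pi R_\omega(\pi)$. The error probability of every oblivious scheme of rate $R>C$ tends to one.
\end{corollary}

\section{Further Generalization}

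The converse rests on a fact about distributed compression that involves no channel code. Let $(\bX,\bY_1,\ldots,\bY_N)$ consist of $n$ independent draws from
\begin{equation}
\label{source}
p(x)\prod_{i\in\NN}p(y_i|x).
\end{equation}
Zero probabilities are allowed. Let $W_i=f_i(\bY_i)$ for arbitrary functions $f_i$. Write $\imath(A|B)$ for the random variable $-\log P(A|B)$, and form the random vector
$$
Z=\frac1n\Big(\big(\imath(\bX|W_\TT)\big)_{\TT\subseteq\NN},\ \big(\imath(W_i|\bX)\big)_{i\in\NN}\Big).
$$
A {\it single-letter compression} is a finite-alphabet distribution $\tau=p(q)\prod_i p(u_i|y_i,q)$, with $Q$ independent of the source. Its vector is
$$
z(\tau)=\Big(\big(H(X|U_\TT,Q)\big)_{\TT\subseteq\NN},\ \big(I(Y_i;U_i|X,Q)\big)_{i\in\NN}\Big).
$$
Vector inequalities, and the addition of a scalar to a vector, are understood coordinatewise.

\begin{theorem}
\label{th3}
For every finite source \dref{source} and every $\epsilon>0$,
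$$
P\{z(\tau)\le Z+\epsilon \mbox{ for some single-letter compression }\tau\}\to1
$$
as $n\to\infty$, uniformly over $f_1,\ldots,f_N$.
\end{theorem}

Here $\tau$ may depend on the realization, but one $\tau$ serves all the coordinates. This is what allows all fading states to be treated together.

Theorem \ref{th3} also applies to source coding under logarithmic loss. Encoder $i$ now has rate $R_i$. To reproduce a sequence $\bX$, the decoder outputs distributions $\hat x_1,\ldots,\hat x_n$, and the distortion is $-\frac1n\sum_t\log\hat x_t(X(t))$. We use two results of \cite{couwei14}, with all regions taken to be closed.

In the {\it CEO problem}, the source is \dref{source} and $\bX$ is reproduced with distortion $D$. The rate-distortion region is given by the existence of $\tau$ with
\begin{equation}
\label{ceo}
D+\sum_{i\in\SS}R_i\ge H(X|U_{\SS^c},Q)+\sum_{i\in\SS}I(Y_i;U_i|X,Q)\quad\mbox{for all }\SS\subseteq\NN.
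\end{equation}
It is equally given by the existence of $\tau$ with $D\ge H(X|U_\NN,Q)$ and
\begin{equation}
\label{bt}
\sum_{i\in\SS}R_i\ge I(Y_\SS;U_\SS|U_{\SS^c},Q)\quad\mbox{for all }\SS\subseteq\NN.
\end{equation}
In the {\it two-encoder problem}, $p(y_1,y_2)$ is arbitrary, and $\bY_1,\bY_2$ are reproduced with distortions $D_1,D_2$. The region is given by \dref{bt} together with $D_i\ge H(Y_i|U_1,U_2,Q)$ for $i=1,2$.

\begin{theorem}
\label{th4}
In either problem, with finite alphabets, fix rates and distortion levels outside the rate-distortion region. For every sequence of codes with those rates, the probability of meeting all the distortion levels tends to zero.
\end{theorem}

\section{Proof of Theorem \ref{th3}}

Delete all letters of probability zero. The vector $Z$ is nonnegative and has bounded mean. Suppose that the theorem fails. Rounding $Z$ up to a grid of mesh $\epsilon/2$ and passing to a subsequence of block lengths, we find a fixed vector $z$ and $c>0$ such that
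\begin{equation}
\label{hyp}
P\{Z\le z\}\ge c,
\end{equation}
while no $\tau$ satisfies $z(\tau)\le z+\epsilon/2$. We obtain a contradiction by constructing, for any $\eta>0$, a compression $\tau$ with $z(\tau)\le z+7\eta$.

All limits are along this subsequence. The integers $L,\nu,r,b$ below are chosen in that order and do not depend on $n$. We write $\|\cdot\|$ for total variation distance, $\bx_{-t}$ for $\bx$ without position $t$, and $\bx^{t\to v}$ for $\bx$ with the letter $v$ written at $t$. The index $i$ is dropped when only one relay is involved.

\subsection{Removing pairwise dependence}

Fix a relay. Let $j_1,j_2,\ldots$ be distinct uniformly random positions, on which all entropies are conditioned, and put
$$
h_k=H\big(Y(j_{k+1})\,|\,W,\bX,Y(j_1),\ldots,Y(j_k)\big).
$$
By symmetry,
$$
h_k-h_{k+1}=I\big(Y(j_{k+1});Y(j_{k+2})\,|\,W,\bX,Y(j_1),\ldots,Y(j_k)\big).
$$
These differences sum to at most $\log|\YY|$, so one with $k<\sqrt n$ is $O(n^{-1/2})$. Thus, after appending fewer than $\sqrt n$ suitable fixed letters of $\bY$ to $W$,
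\begin{equation}
\label{pin}
\frac1{n(n-1)}\sum_{s\ne t}I\big(Y(s);Y(t)\,|\,W,\bX\big)\to0 .
\end{equation}

Do this for every relay, and call the enlarged indices $W_i'$. Then $\imath(W_i'|\bX)-\imath(W_i|\bX)$ is nonnegative with mean $O(\sqrt n)$. Also $E[P(\bX|W_\TT)/P(\bX|W'_\TT)]\le1$, so $\imath(\bX|W'_\TT)\le\imath(\bX|W_\TT)+\sqrt n$ except with probability $2^{-\sqrt n}$. We rename $W_i'$ as $W_i$. From now on \dref{pin} holds, and \dref{hyp} becomes
\begin{equation}
\label{hyp2}
P\{Z\le z+\eta\}\ge c-o(1).
\end{equation}

\subsection{A finite label for each position}

Fix a relay and a pair $(w,\bx)$ of positive probability. A {\it move at $t$} draws $y$ from $P(Y(t)=\cdot\,|w,\bx)$ and then replaces $x(t)$ by a letter drawn from the backward channel $p(x|y)$. The index $w$ is not changed. Since $X(t)\to Y(t)\to(W,\bX_{-t})$ is a Markov chain, a move is one sweep of the Gibbs sampler for $(X(t),Y(t))$ given $(W,\bX_{-t})$. It is therefore reversible with respect to the law of $(W,\bX)$.

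Let $1\le m\le L$. Starting from $\bx$, make $m$ moves at $t$, and call the letter reached $X'_t$. From there make $L$ independent runs of $m$ moves each, and let the {\it label} $U_t\in\XX^L$ list their final letters. Different relays use independent randomness. Let
$$
\sigma_t(y,u|w,\bx)
$$
be the joint law of the letter $y$ drawn in the very first move and the label. We abbreviate this law to $\sigma_t(w,\bx)$. The construction has two properties, the second by reversibility.

\begin{itemize}
\item[(P1)] The $y$-marginal of $\sigma_t$ is $P(Y(t)=\cdot\,|w,\bx)$, and the conditional law of $u$ given $y$ does not depend on $x(t)$.
\item[(P2)] Given $(W,\bX,X'_t)$, the entries of $U_t$ are i.i.d.\ with law $\mu=P(X(t)=\cdot\,|W,\bX_{-t},X'_t)$.
\end{itemize}

To choose $m$, let $X^0,Y^1,X^1,Y^2,\ldots$ be the letters produced by successive moves at $t$. Given $(W,\bX_{-t})$, they form a Markov chain whose law is invariant under a shift by one move. With all informations conditioned on $(W,\bX_{-t})$, put $\alpha_j=I(X^0;X^j)$. Then
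$$
I(Y^1;U_t|X^0)\le I(Y^1;X^m|X^0)=I(Y^1;X^m)-\alpha_m\le\alpha_{m-1}-\alpha_m .
$$
The right side sums over $m$ to at most $\log|\XX|$. So each relay has an $m\le L$, common to all positions, for which
\begin{equation}
\label{cheap}
\frac1n\sum_tE\,I_{\sigma_t(W,\bX)}(Y;U)\le\frac{\log|\XX|}L .
\end{equation}
Here $I_\sigma$ is mutual information under $\sigma$. We use this $m$.

\begin{lemma}
\label{lem1}
Let $\bX^{[s]}$ be the result of one move at $s$. On average over distinct $s$ and $t$,
$$
E\|\sigma_t(W,\bX)-\sigma_t(W,\bX^{[s]})\|\to0 .
$$
The same holds for any bounded number of moves at $s$.
\end{lemma}

\begin{IEEEproof}
Carry out the move at $s$ using the true $Y(s)$. Then $(W,\bX,Y(s))$ and $(W,\bX^{[s]},Y(s))$ have the same law.

Define $\sigma'_t(w,\bx,y(s))$ like $\sigma_t$, but with modified moves that draw $y$ from $P(Y(t)=\cdot\,|w,\bx,y(s))$. Given $y(s)$, this law does not depend on $x(s)$. Hence
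$$
\sigma'_t(W,\bX,Y(s))=\sigma'_t(W,\bX^{[s]},Y(s)).
$$
A modified move preserves the law of $(W,\bX,Y(s))$, so each of the $(L+1)m$ modified moves starts from that law. Couple the original and the modified moves optimally, one after another, until they first disagree. By the union bound and Pinsker's inequality,
$$
E\|\sigma_t(W,\bX)-\sigma'_t(W,\bX,Y(s))\|\le(L+1)m\sqrt{I(Y(s);Y(t)|W,\bX)} .
$$
The same bound holds with $\bX^{[s]}$ in place of $\bX$, and \dref{pin} gives the first claim. The second follows by stationarity and the triangle inequality.
\end{IEEEproof}

\subsection{Comparing the labels with the information densities}

Let $n_v(u)$ be the number of entries of a label $u$ that equal $v$. For each $\TT\subseteq\NN$, define a distribution on $\XX$ by
$$
\rho(v|u_\TT)\ \propto\ p(v)^{1-|\TT|}\prod_{i\in\TT}\big(1+n_v(u_i)\big).
$$
Given a letter $v$ and laws $\sigma_i$ on $\{y:p(y|v)>0\}\times\XX^L$, one for each relay, define the vector $\psi(v,\sigma_1,\ldots,\sigma_N)$ by
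\begin{align*}
\psi_\TT&=E[-\log\rho(v|U_\TT)],\quad\mbox{with the $U_i$ drawn independently from the $\sigma_i$},\\
\psi_i&=D\big(\sigma_i\,\|\,p(y_i|v)\sigma_i(u)\big)=D\big(\sigma_i(y_i)\,\|\,p(y_i|v)\big)+I_{\sigma_i}(Y;U).
\end{align*}
For fixed $L$, this function is continuous on a compact set, and it is convex in each $\sigma_i$ separately. Put
$$
\Psi=\frac1n\sum_t\psi\big(X(t),\sigma_{1,t}(W_1,\bX),\ldots,\sigma_{N,t}(W_N,\bX)\big).
$$

\begin{lemma}
\label{lem2}
If $L$ is large enough, then $P\{\Psi\le z+2\eta\}\ge c/2$ for all large $n$.
\end{lemma}

\begin{IEEEproof}
By \dref{hyp2}, it suffices to show that each coordinate of $\Psi-Z$ exceeds $\eta$ with probability at most $O(L^{-1/N})+o(1)$, where the implied constant depends only on the source and $\eta$.

Consider first the coordinate of a relay. Since $W$ is a function of $\bY$,
$$
\imath(w|\bx)=D(P_{\bY|w,\bx}\|P_{\bY|\bx})\ge\sum_tD(P_{Y(t)|w,\bx}\|P_{Y(t)|\bx}),
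$$
where the inequality holds because $P_{\bY|\bx}$ is a product. Thus $\Psi_i-Z_i\le\frac1n\sum_tI_{\sigma_{i,t}}(Y;U)$. Markov's inequality and \dref{cheap} finish this case.

Next, $\Psi_\emptyset=Z_\emptyset$. For a nonempty $\TT$, put
$$
\Delta=\Psi_\TT-Z_\TT,\qquad G_t=\big(W_\TT,\bX_{-t},(X'_{i,t})_{i\in\TT}\big).
$$
Note that $\Delta$ is a function of $(W_\TT,\bX)$. We proceed in three steps.

{\it i) The rule $\rho$ is nearly the posterior of $X(t)$ given $G_t$.} Let $\mu_i$ be as in (P2). The relays are independent given $\bX$, and $X(t)$ is independent of $\bX_{-t}$. Therefore
$$
P(X(t)=v|G_t)=\frac1Ap(v)^{1-|\TT|}\prod_{i\in\TT}\mu_i(v),
$$
where $A$ normalizes. The same formula gives $\rho$, with $\hat\mu_i(v)=(1+n_v(U_{i,t}))/(L+1)$ and a normalizer $\hat A$. Given $G_t$, the labels are independent of $X(t)$, so
$$
\chi_t=E\Big[\log\frac{P(X(t)|G_t)}{\rho(X(t)|U_{\TT,t})}\,\Big|\,G_t\Big]\ge0 .
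$$
By (P2), the counts $n_v$ are binomial and independent across relays. This gives $E[\mu_i(v)/\hat\mu_i(v)|G_t]\le1$ and $E[\hat A|G_t]\le A+C_0/L$, with $C_0$ depending only on the source. Jensen's inequality yields $\chi_t\le\log(1+C_0/(LA))$.

Now $A\ge\prod_{i\in\TT}\mu_i(X(t))$. Also $E[1/\mu_i(X(t))]\le|\XX|$, because $\mu_i$ is a posterior of $X(t)$. By H\"older's inequality, $E[A^{-1/N}]\le|\XX|$. Since $\ln(1+a)\le Na^{1/N}$, we conclude that
\begin{equation}
\label{excess}
E\chi_t\le C_1L^{-1/N},
\end{equation}
with $C_1$ depending only on the source.

{\it ii) Resampling $X(t)$ given $G_t$ hardly changes $\Delta$.} Let $\tilde\bX$ be $\bX$ with $X(t)$ replaced by a conditionally independent copy given $G_t$. The difference between $\imath(\bX|W_\TT)$ and $\imath(\tilde\bX|W_\TT)$ is a difference of two copies of $\imath(X(t)|W_\TT,\bX_{-t})$. Its mean absolute value is at most $2\log|\XX|$, so $Z_\TT$ changes by $O(1/n)$ in mean.

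For $i\in\TT$, the triples $(W_i,\bX,X'_{i,t})$ and $(W_i,\tilde\bX,X'_{i,t})$ have the same law. By Lemma \ref{lem1}, on average over $s\ne t$, both $\sigma_{i,s}(W_i,\bX)$ and $\sigma_{i,s}(W_i,\tilde\bX)$ are within $o(1)$ in mean of $\sigma_{i,s}(W_i,\bX^{t\to X'_{i,t}})$. As $\psi_\TT$ is bounded and Lipschitz,
\begin{equation}
\label{stable}
\frac1n\sum_tE|\Delta(W_\TT,\bX)-\Delta(W_\TT,\tilde\bX)|\to0 .
\end{equation}

{\it iii) A change of measure.} Let $g=\min\{1,\max\{0,\Delta\}/\eta\}$ and $\bar g=Eg$. Since $P\{\Delta>\eta\}\le\bar g$, we may assume $\bar g\ge1/L$. Let $\tilde P$ and $\tilde P_t$ have densities $g/\bar g$ and $E[g|G_t]/\bar g$ with respect to $P$. By \dref{stable}, $\frac1n\sum_t\|\tilde P-\tilde P_t\|\to0$.

Conditional entropy is uniformly continuous in total variation, with a modulus that does not depend on the alphabet of the conditioning variable \cite{win16}. Using first the nonnegativity of divergence, then the chain rule, and then this continuity,
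$$
\tilde E Z_\TT\ge\frac1nH_{\tilde P}(\bX|W_\TT)\ge\frac1n\sum_tH_{\tilde P}(X(t)|G_t)\ge\frac1n\sum_tH_{\tilde P_t}(X(t)|G_t)-o(1).
$$
Given $G_t$, the laws $\tilde P_t$ and $P$ agree. So by \dref{excess},
$$
H_{\tilde P_t}(X(t)|G_t)\ge\tilde E_t[-\log\rho(X(t)|U_{\TT,t})]-C_1L^{-1/N}/\bar g .
$$
The function $\log\rho$ is bounded, so replacing $\tilde E_t$ by $\tilde E$ costs $o(1)$ on average over $t$. Since $g$ depends only on $(W_\TT,\bX)$, the resulting average of the first term is $\tilde E\Psi_\TT$. Therefore
$$
\eta P\{\Delta>\eta\}\le E[g\Delta]=\bar g\,\tilde E\Delta\le C_1L^{-1/N}+o(1).
$$
\end{IEEEproof}

\subsection{Conditioning on local events}

Fix such an $L$. The event in Lemma \ref{lem2} may couple the relays, and we now replace it by one that does not.

Choose $\nu$ positions independently and uniformly. At each chosen position $j$, draw $\nu$ independent samples from $\sigma_{i,j}(W_i,\bX)$, and let $\Theta_i$ collect the $\nu^2$ samples of relay $i$. Let $\hat\Psi$ be the average of $\psi$ over the chosen positions, with each $\sigma_{i,j}$ replaced by the empirical law of its samples. By Chebyshev's inequality and the uniform continuity of $\psi$, we have $E|\hat\Psi-\Psi|_\infty\le c\eta/24$ for a large $\nu$, uniformly in $n$.

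By Markov's inequality, the positions can be fixed so that $E|\hat\Psi-\Psi|_\infty\le c\eta/8$, and so that Lemma \ref{lem1} holds, on average over $s$ alone, for each chosen position $t=j$. Then $\hat\Psi$ is a function of $(\bX,\Theta)$, where $\Theta=(\Theta_1,\ldots,\Theta_N)$. Each of the events
$$
\{|\hat\Psi-\Psi|_\infty>\eta\},\qquad\{E[\,|\hat\Psi-\Psi|_\infty\,|\,\bX,\Theta]>\eta\}
$$
has probability at most $c/8$. Outside them, $\Psi\le z+2\eta$ implies $E[\Psi|\bX,\Theta]\le z+4\eta$. The last inequality therefore has probability at least $c/4$.

The number of values of $\Theta$ does not depend on $n$. So there are a constant $c'>0$, a value $\theta$ and a set $\GG\subseteq\XX^n$ with $P(\GG)\ge c'$ such that, for $\bx\in\GG$,
$$
P\{\Theta=\theta|\bx\}\ge c',\qquad E[\Psi|\bx,\theta]\le z+4\eta .
$$
Given $\bx$ and $\theta$, the indices $W_i$ are still independent. Define
$$
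\bar\sigma_{i,t}(\bx)=E[\sigma_{i,t}(W_i,\bx)\,|\,\bx,\theta_i],\qquad
\bar\psi_t(\bx)=\psi\big(x(t),\bar\sigma_{1,t}(\bx),\ldots,\bar\sigma_{N,t}(\bx)\big).
$$
Jensen's inequality, applied to one relay at a time, gives
\begin{equation}
\label{good}
\frac1n\sum_t\bar\psi_t(\bx)\le z+4\eta\qquad\mbox{for all }\bx\in\GG .
\end{equation}

We next show that these laws fit together as test channels. Fix a relay, and put
\begin{align*}
\phi(w,\bx)&=P\{\Theta_i=\theta_i|w,\bx\},&\gamma(\bx)&=E[\phi(W,\bx)|\bx],\\
F_t(y,u|\bx)&=E[\sigma_t(y,u|W,\bx)\phi(W,\bx)\,|\,\bx],&\kappa_t(u|y,\bx)&=F_t(y,u|\bx)/p(y|x(t)),
\end{align*}
the last for $p(y|x(t))>0$. On $\GG$ we have $\gamma\ge c'$ and $\bar\sigma_t=F_t/\gamma$.

\begin{lemma}
\label{lem3}
Let $p(y|v)>0$ and $p(y|v')>0$, and let $s,t$ be distinct uniform positions independent of $\bX$. Then, in probability,
\begin{align}
F_t(\cdot,\cdot|\bX^{s\to v})-F_t(\cdot,\cdot|\bX^{s\to v'})&\to0,\label{ca}\\
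\kappa_t(\cdot|y,\bX^{t\to v})-\kappa_t(\cdot|y,\bX^{t\to v'})&\to0,\label{cb}\\
\sum_u\kappa_t(u|y,\bX^{t\to v})-\gamma(\bX^{t\to v})&\to0.\label{cc}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\xi(w,\bx)$ take values in $[0,1]$, and write
$$
\xi_s^v=E[\xi(W,\bX^{s\to v})\,|\,\bX_{-s},Y(s)=y].
$$
The law of $W$ in this expectation is unchanged by further conditioning on $X(s)$.

Given $\bx$, the letters of $\bY$ are independent. So the variances of $E[\xi|\bx,Y(s)]$ sum over $s$ to at most $1$. The event $\{X(s)=v,Y(s)=y\}$ has a fixed positive probability and is independent of $\bX_{-s}$. Restricting to it, we obtain
\begin{equation}
\label{bessel}
\xi_s^v-E[\xi\,|\,\bX^{s\to v}]\to0 ,
\end{equation}
where the second term is $E[\xi(W,\bx)|\bx]$ evaluated at $\bx=\bX^{s\to v}$.

Suppose in addition that a move at $s$ changes $\xi$ by $o(1)$ in mean. With a fixed positive probability, the move starts from $v$, draws $y$ and ends at $v'$. Restricting to this event gives
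\begin{equation}
\label{swap}
E\big[\,|\xi(W,\bX^{s\to v})-\xi(W,\bX^{s\to v'})|\ \big|\ Y(s)=y\big]\to0 .
\end{equation}

By the choice of the $\nu$ positions, $\phi$ has this additional property. By Lemma \ref{lem1}, so does each entry of $\sigma_t\phi$, on average over $t$. For these entries, \dref{bessel} at $v$ and at $v'$, together with \dref{swap}, gives \dref{ca}.

By (P1), $\kappa_t(u|y,\bx)$ is the expectation, given $\bx_{-t}$ and $Y(t)=y$, of $\phi(W,\bx)$ times a conditional probability of $u$ that does not involve $x(t)$. So \dref{swap} for $\phi$ at position $t$ gives \dref{cb}. Summing over $u$ and using \dref{bessel} for $\phi$ gives \dref{cc}.
\end{IEEEproof}

\subsection{Extracting the test channels}

We use the density Hales--Jewett theorem \cite{furkat91}: for every finite set $\XX$ and every $\beta>0$, there is an $r$ such that every subset of $\XX^r$ with at least $\beta|\XX|^r$ elements contains a combinatorial line. A combinatorial line is a family of points $a^v$, $v\in\XX$, such that $a^v$ equals $v$ on a fixed nonempty set of coordinates and all the points agree elsewhere.

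Remove from $\GG$ the sequences whose type is farther than $n^{-1/3}$ from $p(x)$. This loses probability $o(1)$. For $\bx\in\GG$, let $S_v(\bx)$ be the average of $\bar\psi_t(\bx)$ over the positions with $x(t)=v$. By \dref{good},
\begin{equation}
\label{Sv}
\sum_vp(v)S_v(\bx)\le z+4\eta+o(1).
\end{equation}
The vectors $S_v$ are bounded. Hence there is a subset $\GG'\subseteq\GG$, of probability at least a constant $2\beta>0$, on which every coordinate of every $S_v$ varies by at most $\eta$. Take the $r$ belonging to this $\beta$.

Independently of $\bX$, choose $r$ disjoint groups of $b$ positions each, uniformly at random. For $a\in\XX^r$, let $\bX^a$ be $\bX$ with the letter $a_j$ written on the whole of group $j$, for each $j$. We need three facts.

{\it i)} Let $\ell_v$ be the number of positions on which $a$ writes $v$, let $n_v(\bx)$ count the letter $v$ in $\bx$, and let $(k)_\ell$ be the falling factorial. The density of $\bX^a$ with respect to the law of $\bX$ is
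$$
\frac{\prod_v(n_v(\bx))_{\ell_v}}{(n)_{rb}\prod_vp(v)^{\ell_v}},
$$
which tends to $1$ uniformly on $\GG'$. So the set $\{a:\bX^a\in\GG'\}$ has expected density at least $2\beta-o(1)$ in $\XX^r$. With probability at least $\beta-o(1)$, its density is at least $\beta$, and it then contains a line.

{\it ii)} Given $\bX^a=\bx\in\GG'$, group $j$ is a uniform $b$-subset of $\{t:x(t)=a_j\}$. By Chebyshev's inequality, the average of $\bar\psi_t(\bx)$ over the group is within $\eta$ of $S_{a_j}(\bx)$ in every coordinate, except with probability $O(1/b)$. Since $r$ does not depend on $b$, we can choose $b$ so that, with probability at least $1-\beta/2$, this holds for all $j$ and all $a$ with $\bX^a\in\GG'$.

{\it iii)} With probability tending to one, \dref{ca}--\dref{cc} hold with a common error $o(1)$ for all relays, all distinct $s,t$ among the $rb$ positions, and all sequences that agree with $\bX$ outside these positions. Indeed, there are boundedly many cases, and writing prescribed letters on the $rb$ positions amounts to conditioning on an event of fixed positive probability.

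For large $n$, some realization has all three properties. It yields sequences $\bx^v\in\GG'$, $v\in\XX$, and a nonempty union $J$ of groups, such that $\bx^v$ equals $v$ on $J$ and the sequences agree outside $J$. By ii), the definition of $\GG'$ and \dref{Sv},
\begin{equation}
\label{line}
\sum_vp(v)\frac1{|J|}\sum_{t\in J}\bar\psi_t(\bx^v)\le z+6\eta+o(1).
\end{equation}

Fix a relay $i$, a position $t\in J$ and an output $y$. Suppose that $p(y|v)>0$ and $p(y|v')>0$. Pass from $\bx^v$ to $\bx^{v'}$ by changing the positions of $J\setminus\{t\}$ one at a time, using \dref{ca}, and then position $t$, using \dref{cb}. There are at most $rb$ changes, so
$$
\kappa_t(\cdot|y,\bx^v)=\kappa_t(\cdot|y,\bx^{v'})+o(1).
$$
By \dref{cc}, the total mass of the left side is $\gamma(\bx^v)+o(1)$, which is at least $c'-o(1)$. Pick any one $v$ with $p(y|v)>0$, and normalize $\kappa_t(\cdot|y,\bx^v)$ to a distribution $K_{i,t}(\cdot|y)$. Then for every $v\in\XX$,
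\begin{equation}
\label{fit}
\bar\sigma_{i,t}(y,u|\bx^v)=p(y|v)K_{i,t}(u|y)+o(1).
\end{equation}

Let $\tau$ consist of $Q$ uniform on $J$ and the test channels $K_{i,Q}$. Substitute \dref{fit} into \dref{line} and use the uniform continuity of $\psi$. Up to $o(1)$, coordinate $i$ of the left side becomes $I(Y_i;U_i|X,Q)$, and coordinate $\TT$ becomes
$$
E[-\log\rho(X|U_\TT)]\ge H(X|U_\TT,Q).
$$
Thus $z(\tau)\le z+7\eta$ for large $n$, and Theorem \ref{th3} is proved.

\section{Proofs of the Coding Theorems}

\subsection{Proof of Theorem \ref{th2}}

For achievability, we use the following result, proved in \cite[Sec.~III-B]{wuxie13} and with coded time-sharing in \cite{azcs19}. Let each relay quantize with a random codebook of rate slightly above $I(Y_i;\hat Y_i|Q)$ and bin the result at random at its link rate. Under joint decoding, the average error probability tends to zero whenever $R$ is below \dref{rate}.

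Take a $\pi$ that attains $\Pout(R+\delta)$. The random ensemble of relay $i$ depends on the state only through $\omega_i$, and that of the source does not depend on it. So the error vanishes in every state with $R_\omega(\pi)\ge R+\delta$. Fixing the best realization of the quantizers and bins gives $P_e^*(R)\le\Pout(R+\delta)$.

For the converse, take any oblivious scheme. In state $\omega$, for $\SS\subseteq\NN$, put $R_\SS=\sum_{i\in\SS}R_i(\omega_i)$ and
$$
\Gamma_{\omega,\SS}=nR_\SS+\log\frac{P(W_\NN,\bY|\bX,\bQ)}{P(W_{\SS^c},\bY|\bQ)} .
$$
These probabilities are averaged over the codebook, so that $(\bQ,\bX)$ is i.i.d.

Fix $\bQ$ and the codebook. For each $(w_\NN,{\bf y})$, only one message is decoded correctly. It contributes at most $2^{-nR}P(w_\NN,{\bf y}|\bx,\bQ)$ to the probability of correct decoding, where $\bx$ is its codeword. If $\Gamma_{\omega,\SS}<nR-\sqrt n$, this contribution is at most $2^{-\sqrt n-nR_\SS}P(w_{\SS^c},{\bf y}|\bQ)$. The sum of these bounds over $(w_\NN,{\bf y})$ is at most $2^{-\sqrt n}$. Therefore
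\begin{equation}
\label{meta}
P\{\mbox{correct}\,|\,\omega\}\le P\Big\{\min_\SS\Gamma_{\omega,\SS}\ge nR-\sqrt n\Big\}+2^{N-\sqrt n}.
\end{equation}
By conditional independence and Bayes' rule,
\begin{equation}
\label{gamma}
\Gamma_{\omega,\SS}=nR_\SS+\imath(\bX|\bQ)-\imath(\bX|W_{\SS^c},\bY,\bQ)-\sum_{i\in\SS}\imath(W_i|\bX,\bQ).
\end{equation}

Now place all the states on one probability space, with $(Q,X)$ as the hidden letter. For each relay $i$ and each value of $\omega_i$, introduce an observer that sees $Q$ and an output of $p_{\omega_i}(y_i|x)$, and applies $f_i(\cdot,\cdot,\omega_i)$. For each $\omega$, introduce an observer that sees $Q$ and an output of $p_\omega(y|x)$, and applies the identity map. Let all the outputs be independent given $(Q,X)$. This does not change the probability in \dref{meta} for any $\omega$.

Apply Theorem \ref{th3} to these observers. The resulting $\tau$ has a time-sharing variable $Q'$ and one test channel for each pair $(i,\omega_i)$. It thus defines a $\pi$ with time-sharing variable $(Q,Q')$. The compression of the observer for $\omega$ may be replaced by its whole observation $(Q,Y)$, since this can only lower the conditional entropies. Also $\imath(\bX|\bQ)/n\to H(X|Q)$ in probability. So by \dref{gamma}, with probability tending to one, there is a single $\pi$ such that
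$$
\frac1n\min_\SS\Gamma_{\omega,\SS}\le R_\omega(\pi)+\frac\delta2\qquad\mbox{for all }\omega .
$$
On this event, for large $n$, every state with $\min_\SS\Gamma_{\omega,\SS}\ge nR-\sqrt n$ has $R_\omega(\pi)\ge R-\delta$. Such states have total probability at most $1-\Pout(R-\delta)$. Averaging \dref{meta} over $\omega$ gives
$$
P\{\mbox{correct}\}\le1-\Pout(R-\delta)+o(1),
$$
as required.

Corollary \ref{cor} extends to several sources with independent codebooks, which is the model of \cite{azcs19}. Take $Q$ and all the inputs as the hidden letter. For each subset ${\cal A}$ of the sources, reveal the other messages to the destination, and add an identity observer that sees $(Q,X_{{\cal A}^c},Y)$. Then \dref{meta} and \dref{gamma} hold for the sum rate of ${\cal A}$, with $(\bQ,\bX_{{\cal A}^c})$ in place of $\bQ$. Theorem \ref{th3} supplies one $\pi$ for all ${\cal A}$, and the first term of \dref{rate} becomes $I(X_{\cal A};\hat Y_{\SS^c},Y|X_{{\cal A}^c},Q)$. Hence the error probability tends to one outside the capacity region of \cite{azcs19}.

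\subsection{Proof of Theorem \ref{th4}}

Consider the CEO problem, and suppose that distortion at most $D$ has probability bounded away from zero along a subsequence. Each of the following bounds fails with probability at most $2^{-\sqrt n}$:
$$
\imath(W_\SS|W_{\SS^c})\le n\sum_{i\in\SS}R_i+\sqrt n,\qquad
\imath(\bX|W_\NN)\le-\sum_t\log\hat x_t(X(t))+\sqrt n .
$$
The first follows by counting the values of $W_\SS$. The second follows from $E[\prod_t\hat x_t(X(t))/P(\bX|W_\NN)]\le1$. Moreover,
$$
\imath(W_\SS|W_{\SS^c})+\imath(\bX|W_\NN)=\imath(\bX|W_{\SS^c})+\sum_{i\in\SS}\imath(W_i|\bX).
$$
For large $n$, some realization meets the distortion level, satisfies all these bounds, and lies in the event of Theorem \ref{th3}. Its $\tau$ satisfies \dref{ceo} up to $(N+2)\epsilon$. Since $\epsilon$ is arbitrary, the point lies in the region.

For the two-encoder problem, we use the coupling of \cite{couwei14}. Suppose that both distortion levels are met with probability bounded away from zero along a subsequence. Fix $0<\lambda<1$. Let $B$ be independent of $(Y_1,Y_2)$, equal to $1$ with probability $\lambda$ and to $2$ otherwise, and put $X=(B,Y_B)$. Then $Y_1$ and $Y_2$ are independent given $X$. From the decoder's outputs $\hat y_{1,t}$ and $\hat y_{2,t}$, form $\hat x_t(j,y)=P\{B=j\}\hat y_{j,t}(y)$.

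Given any $(\bY_1,\bY_2)$ for which both levels are met, this reproduction has expected distortion at most
$$
D_\lambda=H(B)+\lambda D_1+(1-\lambda)D_2 .
$$
By Markov's inequality, its distortion is at most $D_\lambda+\epsilon$ with conditional probability at least $\epsilon/(D_\lambda+\epsilon)$. By the first part, $(R_1,R_2,D_\lambda+\epsilon)$ lies in the CEO region for $X$. That region is described by \dref{bt} and the distortion
$$
H(X|U_1,U_2,Q)=H(B)+\lambda H(Y_1|U_1,U_2,Q)+(1-\lambda)H(Y_2|U_1,U_2,Q).
$$
Hence, for every $\lambda$ and $\epsilon$, the two-encoder region contains a point $(R_1,R_2,D_1',D_2')$ with
$$
\lambda D_1'+(1-\lambda)D_2'\le\lambda D_1+(1-\lambda)D_2+\epsilon .
$$
The set of distortion pairs allowed at rates $(R_1,R_2)$ is closed and convex, and it is preserved when either coordinate is increased. By the separating hyperplane theorem, it contains $(D_1,D_2)$. This completes the proof.

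\end{document}
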